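# ON A POLYNOMIAL-TIME METHOD FOR ORDER-CONVEX EQUATIONS USING DIVIDED DIFFERENCES OF ORDER ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone convergence theorems for Newton's method and its derivative-free relatives concern an order-convex operator $F$, whose linearizations have non-negative subinverses, between a lower solution $x_0$ and an upper solution $y_0$. We show that in finite dimensions such equations can be solved in polynomial time, although they need be neither convex nor differentiable. We assume that $F$ is Lipschitz continuous and order-convex near $\langle x_0,y_0\rangle$ and that $F(y_0)$ is strictly positive. A deterministic method using only values of $F$ then finds an upper solution with residual at most $\varepsilon F(y_0)$. Its cost in exact real arithmetic is polynomial in the dimension, in $\log(1/\varepsilon)$ and in the logarithm of a scaled Lipschitz constant. The order may be componentwise, or given by any proper cone supplied with a suitable barrier, basis and separation routine. If $F(x_0)$ is also strictly negative, we obtain nested two-sided enclosures of the solution. Without the subinverse hypothesis, exponentially many values of $F$ can be necessary.

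2020 *Mathematics Subject Classification.* 65H10, 65Y20, 47H07, 90C26.

*Key words and phrases.* Partially ordered space, order-convex operator, divided differences, monotone convergence, cutting planes, polynomial complexity.

## 1. INTRODUCTION

Our subject is the cost of approximating a solution $x^*$ of

$$F(x)=0, \tag{1.1}$$

where $F$ acts between partially ordered spaces of dimension $n$ and is *order-convex*, that is,

$$F(\lambda x+(1-\lambda)y)\le \lambda F(x)+(1-\lambda)F(y)\qquad (x\le y,\ \ 0\le\lambda\le1). \tag{1.2}$$

The inequality is required only for comparable points, so it is much weaker than convexity. For instance, $x_1x_2$ is order-convex on $\mathbf R^2$.

Condition (1.2) underlies the monotone convergence theory of Newton's method [2], [12], [16] and of methods with divided differences [13]. Argyros [1] studied the quadratically convergent iteration

$$z_{k+1}=z_k-[2z_k-z_{k-1},z_{k-1};F]^{-1}F(z_k), \tag{1.3}$$

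which goes back to Kurchatov [8]. Here $[x,y;F]$ is a linear operator with $[x,y;F](x-y)=F(x)-F(y)$. The monotone analysis in [1, Section 4] rests on a lower and an upper solution, on non-negative left subinverses, and on the inequality

$$F(y)-F(x)\le[x,2y-x;F](y-x)\qquad(x\le y),$$

which is (1.2) with $\lambda=1/2$.

Theorems of this kind give convergence, and smoothness gives a high order near $x^*$. They do not bound the work needed to get near $x^*$, and that work can be large. For Bellman equations, which belong to this class, Newton's method is policy iteration, and it can take exponentially many steps [7].

Efficient methods are known under additional structure. Convex problems yield to cutting planes, even when only function values are available [6], [10], [14], and so do star-convex ones [9]. Newton's method for positive polynomial systems is analysed in [4], and probabilistic max and min polynomial systems are solvable in polynomial time [5]. Contractions in the maximum norm can be solved with polynomially many evaluations [3], or in quasipolynomial time [15]. To our knowledge, no polynomial bound was known for the order-convex class itself. This leaves the question whether the hypotheses of the monotone theory make (1.1) tractable.

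We prove that they do, for Lipschitz continuous $F$ and a strict upper solution $y_0$. With the componentwise order, the residual is reduced by a factor $\varepsilon$ using

$$O\big(n^{13}\log^9(n\kappa/\varepsilon)\big) \tag{1.4}$$

values of $F$ and polynomially many real operations, where $\kappa$ is a scaled Lipschitz constant. We have not tried to lower the exponents, and we make no claim of practical efficiency.

The obstacle is that a tangent plane of an order-convex function supports it only at points comparable with the point of tangency. A trial point is usually not comparable with $x^*$, so its cutting plane may remove $x^*$. We therefore embed (1.1) in the family

$$F(x)=tF(y_0),\qquad 0\le t\le1, \tag{1.5}$$

whose greatest solutions form an increasing concave curve. A trial point near this curve lies, in the partial order, between two more distant points of it. Its cutting plane is valid at both of these points, and hence along their chord. Cutting planes can thus locate the curve wherever it is nearly straight. Concavity allows only polynomially many significant bends, and we step over each of them.

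Section 2 states the hypotheses and constructs the curve. Section 3 obtains the cutting planes from symmetric divided differences. The method, the main theorem and the lower bound are in Section 4. Section 5 treats monotone and quadratic convergence and gives examples.

## 2. THE CURVE OF GREATEST SOLUTIONS

Let $X$ and $Y$ be real vector spaces of dimension $n\ge2$, each ordered by a closed, convex, pointed cone with interior points. The cone of $X$ is $K$. We write $x\ll y$ if $y-x$ is an interior point of the cone, and $\langle x,y\rangle=\{z: x\le z\le y\}$. A linear operator $\overline A$ is a *left subinverse* of $A$ if $I-\overline AA$ is non-negative.

Fix $x_0\ll y_0$ and $\kappa\ge1$, and put

$$e=y_0-x_0,\qquad \|x\|=\min\{r:-re\le x\le re\},$$

$$D_0=\langle x_0,y_0\rangle,\qquad D=\langle x_0-e/\kappa,\ y_0+e/\kappa\rangle .$$

We consider operators $F:D\to Y$ with the following properties.

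**(C1)** $F(x_0)\le0$ and $v:=F(y_0)\gg0$.

**(C2)** $F(x)-F(y)\le\kappa\|x-y\|\,v$ for all $x,y\in D$.

**(C3)** $F$ is order-convex on $D$.

**(C4)** For every $y\in D_0$ there is a linear operator $A$, having a non-singular, non-negative left subinverse, such that $F(y)-F(x)\le A(y-x)$ for all $x\in\langle x_0,y\rangle$.

Given (C3), condition (C4) holds with $A=F'(y)$ in the classical case $F'(y)^{-1}\ge0$. It holds with $A=I$ if $F=I-G$ and $G$ is isotone. The method never uses the operators $A$.

The cone $K$ is described to the method by two objects. The first is a basis $e_1,\dots,e_n\in K$, with a constant $\gamma$, such that

$$e_1+\dots+e_n\le e,\qquad \sum_j|\xi_j|\le\gamma\Big\|\sum_j\xi_je_j\Big\| . \tag{2.1}$$

The second is a differentiable concave function $\Phi$ on the interior of $K$, with a constant $\nu$, whose derivative $\varphi_w=\Phi'(w)$ satisfies

$$\Phi(\lambda w)=\Phi(w)+\nu\log\lambda\quad(\lambda>0),\qquad z\le\varphi_w(z)\,w\quad(z\ge0). \tag{2.2}$$

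It follows that $\varphi_w>0$ on $K\setminus\{0\}$, that $\Phi$ is isotone, and that $\varphi_w(w)=\nu\ge1$.

We count values of $F$, exact real operations (including comparisons and square roots), and *order operations*. An order operation is one of the following:

- evaluating $\Phi'$;
- testing $x\in K$, and returning a separating functional if $x\notin K$;
- computing $\min\{t:y\le tv\}$ for some $y\in Y$.

**Remark 2.1.** For the componentwise order take $\Phi(w)=\sum\log w_i$ and $\nu=\gamma=n$. An order operation then costs $O(n)$ real operations. For symmetric $m\times m$ matrices with the semidefinite order take $\Phi=\log\det$ and $\nu=m$.

Every cone has such a description with $\nu=O(n)$ and $\gamma=2n^2$. Take for $-\Phi$ a logarithmically homogeneous self-concordant barrier [11, Chapter 2], and for $ne_1,\dots,ne_n$ a system in $\langle0,e\rangle$ of maximal determinant.

The existence part of the next lemma is the classical monotone argument of [1], [12].

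**Lemma 2.2.** *Assume* (C1)–(C4). *For each $t\in[0,1]$ the set*

$$S_t=\{x\in D_0:F(x)\le tv\}$$

*has a greatest element $x(t)$, and $F(x(t))=tv$. The curve $x(\cdot)$ is concave, $x(1)=y_0$, and*

$$x(t')-x(t)\ge (t'-t)\,e/\kappa\qquad(0\le t<t'\le1). \tag{2.3}$$

*In particular, $x^*=x(0)$ is the greatest solution of* (1.1) *in $D_0$.*

*Proof.* We have $x_0\in S_t$. Let $U_t$ be the set of upper bounds $y\in D_0$ of $S_t$ with $F(y)\ge tv$. It is compact and contains $y_0$.

For $y\in U_t$ take $A$ and its subinverse $\overline A$ from (C4), and put

$$T=I-\overline AA\ge0,\qquad b=\overline A(F(y)-tv)\ge0 .$$

For every $x\in S_t$ we have $b\le\overline A(F(y)-F(x))\le(I-T)(y-x)$. So the partial sums of $\sum_{k\ge0}T^kb$ increase and are bounded by $y-x$. Their limit $d$ satisfies $b\le d\le y-x$ and $(I-T)d=b$. Since $\overline A$ is non-singular, $Ad=F(y)-tv$. By (C4), $F(y-d)\ge F(y)-Ad=tv$, and therefore $y-d\in U_t$.

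If $y$ minimizes $\varphi_e$ on $U_t$, then $d=0$. Hence $F(y)=tv$, and $y$ is the greatest element of $S_t$. Taking instead $y=y_0$ gives

$$y_0-x(t)\ge(1-t)\overline Av\gg0\qquad(t<1),$$

because a non-singular, non-negative operator maps interior points of the cone to interior points.

The sets $S_t$ increase with $t$, so any two points of the curve are comparable. Concavity now follows from (C3).

Let $t<t'<1$. For small $\sigma>0$ the point $x(t')+\sigma e$ lies in $D_0$, and by (C2) it lies in $S_{t'+\kappa\sigma}$. Thus the slope of the curve on $[t',t'+\kappa\sigma]$ is at least $e/\kappa$. By concavity so is its slope on $[t,t']$. Letting $t'\uparrow1$ and using $x(t')\le x(1)$ gives the remaining case. ∎

**Remark 2.3.** Condition (C4) is used only through Lemma 2.2. It can be replaced by the assumption that $F$ is inverse isotone on $D$, meaning that $F(x)\le F(y)$ implies $x\le y$.

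Indeed, $F$ is then injective, and all solutions of (1.5) lie in $D_0$. The set of $t\in[0,1]$ for which (1.5) is solvable contains $1$, is closed by compactness, and is open by invariance of domain. Each solution is the greatest element of $S_t$, and concavity follows as before. Finally, (2.3) follows from $F(x(t)+(t'-t)e/\kappa)\le t'v$.

From now on we assume (C1)–(C4), unless stated otherwise, and fix

$$M\ge\max\{100,\nu,\gamma,\kappa\}. \tag{2.4}$$

It is convenient to start the curve at the origin. Put

$$p(s)=y_0-x(1-s),\qquad [s,t]=\frac{p(t)-p(s)}{t-s}\quad(0\le s<t\le1).$$

Then $p$ is convex, $p(0)=0$ and $0\le p\le e$. The divided difference $[s,t]\in X$ is isotone in both arguments, and $[s,t]\le[s,1]\le e/(1-s)$. Together with (2.3) this gives

$$e/M\le[s,t]\le Me\qquad(s\le1-1/M). \tag{2.5}$$

We write $p'(s)$ for the right derivative, which exists by monotonicity.

The method sees $F$ only through the scalar function

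$$g(z)=\max\{s:F(y_0-z)\le(1-s)v\}.$$

It is defined at all points within distance $1/M$ of $\langle0,e\rangle$. By (C2) it is $M$-Lipschitz, and by (C3) it is concave on every segment with comparable endpoints. By Lemma 2.2, for $0\le s\le1$,

$$g(p(s))=s,\qquad\text{and}\qquad z\in\langle0,e\rangle,\ g(z)\ge s\ \Longrightarrow\ z\ge p(s). \tag{2.6}$$

## 3. CUTTING PLANES FROM DIVIDED DIFFERENCES OF ORDER ONE

We first construct a substitute for the gradient of $g$. As in derivative-free convex minimization [10], [14], we take differences at nearby points where they are reliable.

**Lemma 3.1.** *Let $z\in\langle0,e\rangle$ and $0<\rho\le1/(2M)$. From $O(n\log(M/\rho))$ values of $g$ one can compute a linear functional $L$ such that $|L(d)|\le2M\|d\|$ for all $d$, and*

$$g(x)\le g(z)+L(x-z)+3M\rho \tag{3.1}$$

*for every $x\in\langle-\rho e,(1+\rho)e\rangle$ that is comparable with $z$.*

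*Proof.* Let $J$ be the least power of two with $J\ge6\gamma/\rho$. Put $z_0=z$ and $r_0=\rho$. For $j=1,\dots,n$ proceed as follows.

Let $\tau=r_{j-1}/(2J)$. The numbers

$$m_i=\frac{g(z_{j-1}+(i+1)\tau e_j)-g(z_{j-1}+i\tau e_j)}{\tau}\qquad(0\le i\le J)$$

are non-increasing and have modulus at most $M$. Bisect the range of indices $\log_2J$ times, always keeping the half with the smaller drop. This finds an index $i$ with $m_{i-1}-m_i\le2M/J$. Set

$$z_j=z_{j-1}+i\tau e_j,\qquad r_j=\tau/J,\qquad L(e_j)=\frac{g(z_j+\tau e_j)-g(z_j-\tau e_j)}{2\tau}.$$

The forward and backward quotients of step $\tau$ at $z_j$, in the direction $e_j$, differ from $L(e_j)$ by at most $M/J$. Moving the base point by at most $r_j$ changes each of them by at most $2M/J$. By concavity the one-sided derivatives lie between these two quotients. Hence, on the ball of radius $r_j$ about $z_j$, the one-sided derivatives of $g-L$ along $e_j$ have modulus at most $3M/J$.

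These balls are nested, so on the last one the bound holds for every $j$. Join $z_n$ to $z_n+\lambda d$ by segments parallel to the basis vectors. By (2.1), for every $d$ and all small $\lambda>0$,

$$|g(z_n+\lambda d)-g(z_n)-\lambda L(d)|\le\tfrac12M\rho\,\lambda\|d\| .$$

This implies $|L(d)|\le2M\|d\|$.

Now let $d=x-z$, so that $d\in\pm K$ and $\|d\|\le2$. Concavity along $d$ gives $g(z_n+d)\le g(z_n)+L(d)+M\rho$. Since $\|z_n-z\|\le\rho$, inequality (3.1) follows. All points used lie within $2\rho\le1/M$ of $\langle0,e\rangle$. ∎

For $0\le s_-<s<s_+\le1$ define the *chord point*

$$c=\frac{(s_+-s)\,p(s_-)+(s-s_-)\,p(s_+)}{s_+-s_-}.$$

By convexity $c\ge p(s)$. The next result shows that we can do as well as a chord point without knowing the chord.

**Theorem 3.2.** *Let $0<s\le1-1/M$, $\alpha,\beta\in X$, $w\ge e/M$ and $0<\theta\le1$. With $O(n^3\log^2(M/\theta))$ values of $g$, and a number of other operations polynomial in $n$ and $\log(M/\theta)$, one can compute a point $z=S(s,\alpha,\beta,w,\theta)$ with the following properties.*

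(a) *In all cases $z\ge p(s)$.*

(b) *If some chord point $c$ at $s$ satisfies*

$$p(s_-)\le\alpha\le c\le\beta\le p(s_+), \tag{3.2}$$

*then $\varphi_w(z)\le\varphi_w(c)+\theta$.*

*Proof.* Put $\rho=\theta/M^5$ and $C=\langle0,e\rangle\cap\langle\alpha-\rho e,\beta+\rho e\rangle$. We work in the coordinates of the basis (2.1).

Recall that any half of an ellipsoid lies in an explicitly computable ellipsoid whose volume is at most $\exp(-1/(2n+2))$ times the original volume [6, Chapter 3]. Start from the Euclidean ball of radius $\gamma$ about $0$, which contains $\langle0,e\rangle$. At the current centre $\zeta$ choose a half as follows.

1. If $\zeta\notin C$, cut by a half-space containing $C$, obtained from a violated order constraint.
2. If $\zeta\in C$ and $g(\zeta)\ge s-8M\rho$, mark $\zeta$ and keep $\{x:\varphi_w(x)\le\varphi_w(\zeta)\}$.
3. Otherwise compute $L$ at $\zeta$ by Lemma 3.1 and keep $\{x:L(x-\zeta)\ge0\}$. If $L=0$, stop.

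Stop in any case after $O(n^2\log(M/\theta))$ steps, when the volume is below $\rho^n$. If no point was marked, return $e$. Otherwise return $\zeta+8M^2\rho e$, where $\zeta$ is a marked point with least $\varphi_w(\zeta)$.

By (2.5) and (2.6), a marked point satisfies

$$\zeta\ge p(\max\{0,s-8M\rho\})\ge p(s)-8M^2\rho e .$$

Since also $e\ge p(s)$, this proves (a).

Assume (3.2), and let $B=(1-\rho)c+\rho\langle0,e\rangle$. The points of $B$ are within $\rho$ of $c$, we have $B\subseteq C$, and the volume of $B$ is at least $\rho^n$. Cuts of type 1 keep $B$.

At a cut of type 3 we have

$$p(s_-)-\rho e\le\zeta\le p(s_+)+\rho e,$$

so (3.1) applies to both outer points. The values of $g$ at these points are at least $s_--M\rho$ and $s_+-M\rho$. Combine the two inequalities with the weights that define $c$. This gives

$$s-M\rho\le g(\zeta)+L(c''-\zeta)+3M\rho$$

for a point $c''$ with $\|c''-c\|\le\rho$. Every $c'\in B$ is within $2\rho$ of $c''$, and so

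$$L(c'-\zeta)\ge s-g(\zeta)-8M\rho>0 .$$

Thus $L\neq0$, and cuts of type 3 keep $B$ as well.

The final ellipsoid is too small to contain $B$, so a cut of type 2 removes some $c'\in B$. Its centre is marked and satisfies $\varphi_w(\zeta)<\varphi_w(c')\le\varphi_w(c)+\rho\varphi_w(e)$. Since

$$\varphi_w(e)\le M\varphi_w(w)=M\nu\le M^2, \tag{3.3}$$

the returned point has $\varphi_w(z)\le\varphi_w(c)+9M^4\rho\le\varphi_w(c)+\theta$. ∎

## 4. GLOBAL CONVERGENCE ANALYSIS OF THE METHOD

Put $\eta=1/50$. Call a pair $(s,a)$ *$\delta$-accurate* if $p(s)\le a\le p(s)+\delta e$.

From such a pair we can estimate slopes of the curve. For $h\ge M^4\delta$ with $s+h\le1-1/M$, for $b\in X$ and for $w\ge e/M$, define

$$Q(h,b,w)=\frac{S(s+h,\ a,\ a+hb,\ w,\ \delta)-a+\delta e}{h}.$$

Theorem 3.2(a) gives, in all cases,

$$Q(h,b,w)\ge[s,s+h]. \tag{4.1}$$

Suppose that $h<k\le1-s$ and

$$[s,s+k]\le b,\qquad hb+\delta e\le k\,[s,s+k]. \tag{4.2}$$

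Then the chord point $c=p(s)+h[s,s+k]$ satisfies $p(s)\le a\le c\le a+hb\le p(s+k)$. Theorem 3.2(b), (3.3) and the inequality $(1+M^2)\delta/h\le\eta$ yield

$$\varphi_w(Q(h,b,w))\le\varphi_w([s,s+k])+\eta. \tag{4.3}$$

By (2.5), condition (4.2) always holds for $b=Me$ and $k=M^3h$, provided $k\le1-s$.

The method consists of stages. A stage receives a $\delta$-accurate pair $(s,a)$ with $s<1-3/M$ and $\delta\le M^{-14}$. It uses the lengths

$$h_1=M^4\delta,\qquad h_2=M^7\delta,\qquad h_3=M^{10}\delta .$$

The function $Q$ always refers to the current pair.

**Step 1 (estimate the direction).** Start with $w=Me$, and replace $w$ by $Q(h_2,Me,w)$ a total of $\lceil\log M\rceil$ times. Then compute $d=Q(h_2,Me,w)$ and $d'=Q(h_1,Me,w)$. Call a vector $q$ *accepted* if

$$\varphi_w(q)\le\varphi_w(d')+2\eta .$$

If $d$ is accepted and $w\le2d$, go to Step 2. Otherwise go to Step 3.

**Step 2 (follow the straight part).** Let $h$ run through the values $\frac18(\frac{15}{16})^i$, $i=0,1,\dots$, that are at least $h_3$. For each of them, if $s+7h\le1-2/M$ and $q=Q(h,2w,w)$ is accepted, advance as follows.

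- Put $t=s+h/2$, $z=a+hq/2$ and $r=2\eta h$.
- While $r>\delta/M^2$, replace $z$ by $S(t,z-rw,z+rw,w,r/10)$ and then halve $r$.
- Replace $(s,a)$ by $(t,z)$.

**Step 3 (cross the bend).** Return $(s',a')=(s+8h_3,\ a+8Mh_3e)$.

**Lemma 4.1.** *Suppose that a stage starts at $s=s_0$. Then:*

(a) *the pair $(s',a')$ is $M^{12}\delta$-accurate, and $s'\le1-1/M$;*

(b) *either $s'\ge1-3/M$, or $\Phi(p'(s'))\ge\Phi(p'(s_0))+1/(51\nu)$.*

*Proof.* (a) Put $u=[s_0,s_0+h_2]$. By (2.5) and (4.1), the vector $d$ and all the vectors $w$ in Step 1 are at least $u\ge e/M$. So all calls are legitimate.

By (4.3) with $h=h_1$ and $k=h_2$, we have $\varphi_w(d')\le\varphi_w(u)+\eta$. Hence every accepted $q\ge u$ satisfies

$$\varphi_w(q-u)\le3\eta,\qquad\text{and so}\qquad q-u\le3\eta w, \tag{4.4}$$

where the second inequality comes from (2.2). If Step 2 is entered, apply this to $q=d\ge w/2$. We get

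$$w/3\le u\le w. \tag{4.5}$$

We show that an advance preserves $\delta$-accuracy. Since $t\ge s_0+h_2$, every slope with left endpoint at least $s_0$ and right endpoint at least $t$ is at least $u$. In particular $u\le[s,t]\le[s,s+h]\le q$, so (4.4) applies.

We claim that throughout the inner loop

$$p(t)\le z\le p(t)+rw. \tag{4.6}$$

Initially $z-p(t)=a-p(s)+\frac h2(q-[s,t])$. This lies between $0$ and $\delta e+\frac32\eta hw\le2\eta hw$, as required.

Suppose that (4.6) holds. Since $6r\le12\eta h<h/2$, the numbers $t\pm6r$ lie between $s$ and $s+h$. By (4.5) and (4.6),

$$p(t-6r)\le p(t)-2rw\le z-rw,\qquad p(t+6r)\ge p(t)+2rw\ge z+rw .$$

Let $c$ be the midpoint of $p(t-6r)$ and $p(t+6r)$. We have

$$[t,t+6r]\le[t,s+h]=2[s,s+h]-[s,t]\le2q-u,$$

and therefore

$$0\le c-p(t)=3r\big([t,t+6r]-[t-6r,t]\big)\le6r(q-u).$$

By (4.4), $\varphi_w(c-p(t))\le18\eta r=0.36\,r$. With (2.2) and (4.6) this gives $z-rw\le c\le z+rw$.

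So (3.2) holds, and the new point $z$ satisfies $z\ge p(t)$ and $\varphi_w(z-p(t))\le0.46\,r$. By (2.2), inequality (4.6) holds with $r/2$ in place of $r$.

When the loop ends, $rw\le(\delta/M^2)\,3Me\le\delta e$. Thus the new pair is $\delta$-accurate.

At the start of Step 3 we have $s\le1-2/M$, so $s'\le1-1/M$. By (2.5),

$$p(s')\le a'\le p(s')+(\delta+8Mh_3)e\le p(s')+M^{12}\delta e .$$

(b) Put $u_0=p'(s_0)$. Suppose, for a contradiction, that $s'<1-3/M$ and

$$p'(s')\le(1+\eta/\nu)\,u_0. \tag{4.7}$$

Then, for $s_0\le t_1<t_2\le s'$ and every $w\ge u_0$,

$$u_0\le[t_1,t_2]\le2w,\qquad \varphi_w([t_1,t_2])\le\varphi_w(u_0)+\eta. \tag{4.8}$$

Since $s'\ge s_0+h_3$, we may combine (4.8) with (4.3) for $h=h_2$ and $k=h_3$. Consecutive vectors $w_j,w_{j+1}$ in Step 1 then satisfy

$$\varphi_{w_j}(w_{j+1}-u_0)\le2\eta,\qquad\text{and so}\qquad w_{j+1}\le u_0+w_j/25 .$$

As $w_0\le M^2u_0$, we obtain $w_j\le(25/24+25^{-j}M^2)u_0$. The final $w$ therefore satisfies $w\le2u_0\le2d$. The same estimate, together with $d'\ge u_0$, gives

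$$\varphi_w(d)\le\varphi_w(u_0)+2\eta\le\varphi_w(d')+2\eta .$$

Hence Step 2 is entered.

Next, an advance takes place whenever $s+7h\le s'$. Indeed, (4.5) and (4.8) give $w/3\le[s,s+7h]\le2w$, so (4.2) holds with $b=2w$ and $k=7h$. By (4.3) and (4.8), $\varphi_w(q)\le\varphi_w(u_0)+2\eta$, and $q$ is accepted.

It follows that $s'-s\le8h$ whenever a new value of $h$ is reached. This is clear for $h=1/8$. If $s'-s\ge7h$, the advance reduces the distance to at most $7.5h=8\cdot\frac{15}{16}h$. Otherwise the distance is already smaller than that. So Step 2 ends with $s'-s<8h_3$, which contradicts Step 3.

Thus, if $s'<1-3/M$, then (4.7) fails. Put $u_1=p'(s')\ge u_0$ and $\lambda=\varphi_{u_1}(u_1-u_0)$. By (2.2), $(1-\lambda)u_1\le u_0$. The failure of (4.7) therefore forces $\lambda>\eta/(\nu+\eta)\ge1/(51\nu)$. Finally, concavity of $\Phi$ gives $\Phi(u_1)-\Phi(u_0)\ge\lambda$. ∎

The complete method is as follows. Put $N=\lceil102\nu^2\log M\rceil+1$, and start from

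$$(s,a)=(0,0),\qquad\delta=M^{-12N-2}. \tag{4.9}$$

Perform stages, multiplying $\delta$ by $M^{12}$ after each, until $s\ge1-3/M$. Return $y=y_0-a$. We call this method (4.9).

**Theorem 4.2.** *Let $F$ satisfy* (C1)–(C4), *and let the cone be described by* (2.1) *and* (2.2). *Let $0<\varepsilon<1$ and*

$$M=\max\{100,\nu,\gamma,\kappa,4/\varepsilon\}.$$

*Then method* (4.9) *is well defined and returns a point $y$ such that*

$$x^*\le y\le y_0,\qquad 0\le F(y)\le\varepsilon F(y_0), \tag{4.10}$$

*where $x^*$ is the greatest solution of* (1.1) *in $D_0$.*

*The method uses $O(n^3\nu^{10}\log^9M)$ values of $F$. The number of real operations and order operations is polynomial in $n$, $\nu$ and $\log M$.*

*Proof.* The initial pair is $\delta$-accurate because $p(0)=0$. By Lemma 4.1(a), the requirements of a stage are met for the first $N$ stages, as long as the method has not stopped.

By (2.2) and (2.5), the values $\Phi(p'(s))$ for $s\le1-1/M$ lie in an interval of length $2\nu\log M$. By Lemma 4.1(b), the method therefore stops after at most $N$ stages.

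The final pair is $M^{-2}$-accurate. With $t=1-s$ this means

$$x(t)-M^{-2}e\le y\le x(t),\qquad 1/M\le t\le3/M. \tag{4.11}$$

By (2.3), $x(t)\ge x^*+M^{-2}e$, so $x^*\le y\le y_0$. By (C2), $F(y)$ lies between $(t-1/M)v$ and $(t+1/M)v$. This proves (4.10).

Put $\Lambda=N\log M=O(\nu^2\log^2M)$. A stage considers $O(\Lambda)$ values of $h$ and makes $O(\Lambda)$ calls to $S$ for each. Every call has $\log(M/\theta)=O(\Lambda)$. By Theorem 3.2, the total number of values of $F$ is

$$O(N\cdot\Lambda^2\cdot n^3\Lambda^2)=O(n^3\nu^{10}\log^9M),$$

and the remaining work is polynomial. ∎

**Remark 4.3.** Taking $\nu=\gamma=n$ gives (1.4). The theorem needs no bound on the inverse of a derivative, so singular solutions are allowed. By Remark 2.3 it also holds for inverse isotone operators. The theorem is stated for exact arithmetic, and we do not analyse rounding errors.

For convex operators, the inequality $F(x)\le0$ defines a convex set, and cutting planes apply without any further order hypothesis. The following result shows that order-convexity alone does not make (1.1) tractable.

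**Proposition 4.4.** *Let $n$ be even, and order $X=Y=\mathbf R^n$ componentwise. Suppose that a deterministic method, which accesses $F$ through its values, finds a point $y$ with $0\le F(y)\le F(y_0)/(6n^2)$ for every $F$ that has a zero in $D_0$ and satisfies* (C1)–(C3) *with $\kappa=8$. Then it needs at least $\binom n{n/2}-1$ values of $F$ in the worst case.*

*Proof.* Let $x_0=0$, $y_0=(1,\dots,1)$ and $\sigma(x)=\sum x_i-n/2$. For each $z\in\{0,1\}^n$ with $\sigma(z)=0$, define

$$F_1=\dots=F_{n-1}=\sigma,\qquad F_n(x)=1-(1-2|x-z|^2)_+^2+8\sigma(x)^2+5n\sigma(x),$$

where $|\cdot|$ is the Euclidean norm. Then $F(z)=0$ and $F(x_0)\le0$, while $F_1(y_0)=n/2$ and $F_n(y_0)=1+\frac92n^2$. On $D$ the gradient of $F_n$ has $\ell_1$-norm at most $32n^2$. So (C1) and (C2) hold.

The function $F_n$ is continuously differentiable and piecewise polynomial. Its second derivative along a direction $d\ge0$ is at least $16(\sum d_i)^2-16|d|^2\ge0$. So (C3) holds.

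An admissible output has $\sigma(y)\ge0$ and $F_n(y)<1$, so it lies in the ball $|y-z|^2<1/2$. These $\binom n{n/2}$ balls are disjoint, and outside its own ball $F$ is given by a formula independent of $z$. Answer all queries by that formula. If fewer than $\binom n{n/2}-1$ are made, some ball contains neither a query nor the output. The method fails for the corresponding $F$. ∎

## 5. MONOTONE AND QUADRATIC CONVERGENCE

With a strict lower solution we recover the nested enclosures of [1, Theorem 4.1], now with a rate and a bound on the work.

**Theorem 5.1.** *Assume the hypotheses of Theorem 4.2, and let $F(x_0)\le-\mu F(y_0)$ for a given $\mu>0$. Put $M_0=\max\{100,\nu,\gamma,2\kappa,8/\mu\}$.*

*Then one can compute sequences $\{x_k\}$, $\{y_k\}$ such that, for all $k\ge0$,*

$$F(x_k)\le0\le F(y_k),\qquad x_k\le x_{k+1}\le x^*\le y_{k+1}\le y_k, \tag{5.1}$$

$$y_k-x_k\le6^{-k}(y_0-x_0). \tag{5.2}$$

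*The cost of the first $k$ terms is polynomial in $n$, $\nu$, $k$ and $\log M_0$.*

*Proof.* For $k\ge1$ let $y_k$ be the output of method (4.9) with $M=M_k=6^kM_0$. It satisfies (4.10) with $\varepsilon_k=4/M_k\le6^{-k}\mu/2$. By (4.11), (2.3) and $M_k\ge2\kappa$,

$$y_{k+1}\le x(3/M_{k+1})=x(1/(2M_k))\le y_k .$$

Put $\lambda_k=\mu/(\mu+\varepsilon_k)$. By (C3),

$$F(x_0+\lambda(y_k-x_0))\le0\qquad(0\le\lambda\le\lambda_k).$$

In particular $\lambda_k(y_k-x_0)\le x^*-x_0$, by Lemma 2.2.

Define $x_k=x_0+\lambda_k^2(y_k-x_0)$. Then $F(x_k)\le0$ and $x_0\le x_k\le x^*$. Since $\varepsilon_k\le\mu$ and $\varepsilon_{k+1}=\varepsilon_k/6$, we have $\lambda_{k+1}^2\ge\lambda_k$. Hence

$$x_k-x_0\le\lambda_k(x^*-x_0)\le\lambda_{k+1}^2(y_{k+1}-x_0)=x_{k+1}-x_0 .$$

Finally, $y_k-x_k\le(1-\lambda_k^2)e\le2\varepsilon_ke/\mu\le6^{-k}e$. ∎

Under Lipschitz conditions of the kind used in [1, Section 2], iteration (1.3) can finish the computation.

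**Corollary 5.2.** *Assume the hypotheses of Theorem 5.1. Let $B=[x^*,x^*;F]$ be invertible. Suppose that, for some $\Gamma\ge\kappa$ and all nodes within $1/\Gamma$ of $x^*$,*

$$\|B^{-1}([x,y;F]-B)\|\le\Gamma(\|x-x^*\|+\|y-x^*\|),$$

$$\|B^{-1}([2y-x,x;F]-[y,y;F])\|\le\Gamma\|y-x\|^2 .$$

*If $6^j\ge64\Gamma$, then iteration* (1.3) *with $z_{-1}=x_j$ and $z_0=y_j$ is well defined, and*

$$\|z_k-x^*\|\le b_k:=2^{-2^{k+1}}/(16\Gamma)\qquad(k\ge-1).$$

*Thus accuracy $\varepsilon$ requires work polynomial in $n$, $\nu$ and $\log(M_0\Gamma)$, followed by $O(\log\log(1/\varepsilon))$ steps of* (1.3).

*Proof.* The bound holds for $k=-1,0$ by (5.2). Suppose that it holds for $k-1$ and $k$, and let $A_k$ be the divided difference in (1.3). Then $\|z_k-z_{k-1}\|^2\le4b_{k-1}^2\le b_k$. Therefore

$$\|B^{-1}(A_k-B)\|\le3\Gamma b_k\le\tfrac12,\qquad \|B^{-1}(A_k-[z_k,x^*;F])\|\le4\Gamma b_k .$$

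So $A_k$ is invertible and $\|A_k^{-1}B\|\le2$. The identity

$$z_{k+1}-x^*=A_k^{-1}(A_k-[z_k,x^*;F])(z_k-x^*)$$

gives $\|z_{k+1}-x^*\|\le8\Gamma b_k^2\le b_{k+1}$. ∎

We end with three classes of equations to which the results apply.

**Example 5.3.** Let $u\gg0$, and let $\|\cdot\|_u$ be the norm with unit ball $\langle-u,u\rangle$. Let $G:X\to X$ be isotone, order-concave, and a contraction in this norm with factor $\omega<1$. Choose $R>0$ with $\|G(0)\|_u\le(1-\omega)R$, and put $F=I-G$ and $y_0=-x_0=2Ru$. Then

$$(1-\omega)Ru\le F(y_0)\le4Ru,\qquad F(x_0)\le-(1-\omega)Ru .$$

So Theorem 5.1 applies with $\kappa=8/(1-\omega)$ and $\mu=(1-\omega)/4$. The fixed point is enclosed to accuracy $\varepsilon R$ at a cost polynomial in $n$, $\nu$ and $\log\big(\gamma/((1-\omega)\varepsilon)\big)$. The same holds for order-convex $G$, on passing to $-G(-x)$.

**Example 5.4.** With the componentwise order, let

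$$F_i(x)=\max_{1\le l\le m}\big(a_{il}^Tx+x^TQ_{il}x-b_{il}\big)\qquad(1\le i\le n),$$

where the matrices $Q_{il}$ are copositive, that is, $d^TQ_{il}d\ge0$ for $d\ge0$. Then $F$ is order-convex, but in general neither convex nor differentiable. Suppose that on $D_0$ each $F_i$ is non-increasing in the variables $x_j$ with $j\ne i$. Then (C4) holds with $A$ a large multiple of $I$, and Theorem 4.2 applies to every pair $x_0\ll y_0$ satisfying (C1).

**Example 5.5.** Order the symmetric matrices by the semidefinite cone, and consider

$$Z=P(Z):=C+\sum_l\operatorname{tr}(B_lZ)\,E_l^TZE_l,\qquad C\gg0,\quad B_l\ge0 .$$

The map $P$ is order-convex, and it is isotone on the cone. Suppose that $P(Z_0)\le Z_0$ for some $Z_0\ge0$. Then $F(x)=x+P(-x)$ satisfies (C1)–(C4) with $x_0=-Z_0$, $y_0=0$, $A=I$ and a suitable $\kappa$. Theorem 4.2 yields a matrix $Z$ between $0$ and the least non-negative solution, with $0\le P(Z)-Z\le\varepsilon C$. This includes the critical case in which the derivative at that solution is singular.

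## REFERENCES

1. Argyros, I.K.: On a quadratically convergent iterative method using divided differences of order one. *J. Korea Soc. Math. Educ. Ser. B Pure Appl. Math.* **14** (2007), no. 3, 203–221.
2. Baluev, A.N.: On the abstract theory of Chaplygin's method (Russian). *Dokl. Akad. Nauk SSSR* **83** (1952), 781–784.
3. Chen, X., Li, Y. & Yannakakis, M.: Computing a fixed point of contraction maps in polynomial queries. *Proc. 56th ACM Symposium on Theory of Computing*, 2024.
4. Esparza, J., Kiefer, S. & Luttenberger, M.: Computing the least fixed point of positive polynomial systems. *SIAM J. Comput.* **39** (2010), no. 6, 2282–2335.
5. Etessami, K., Stewart, A. & Yannakakis, M.: Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations. arXiv:1202.4798 (2012).
6. Grötschel, M., Lovász, L. & Schrijver, A.: *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin, 1988.
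7. Hollanders, R., Delvenne, J.-C. & Jungers, R.M.: The complexity of policy iteration is exponential for discounted Markov decision processes. *Proc. 51st IEEE Conference on Decision and Control*, 2012, 5997–6002.
8. Kurchatov, V.A.: On a method of linear interpolation for the solution of functional equations (Russian). *Dokl. Akad. Nauk SSSR* **198** (1971), 524–526.
9. Lee, J.C.H. & Valiant, P.: Optimizing star-convex functions. *Proc. 57th IEEE Symposium on Foundations of Computer Science*, 2016.
10. Lee, Y.T., Sidford, A. & Vempala, S.S.: Efficient convex optimization with membership oracles. *Proc. 31st Conference on Learning Theory*, 2018.
11. Nesterov, Yu. & Nemirovskii, A.: *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, Philadelphia, 1994.
12. Ortega, J.M. & Rheinboldt, W.C.: *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York, 1970.
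13. Potra, F.A.: On an iterative algorithm of order 1.839… for solving nonlinear operator equations. *Numer. Funct. Anal. Optim.* **7** (1984–85), no. 1, 75–106.
14. Protasov, V.Yu.: Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes* **59** (1996), 69–74.
15. Soleymani, A. & Farina, G.: A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122 (2026).
16. Vandergraft, J.S.: Newton's method for convex operators in partially ordered spaces. *SIAM J. Numer. Anal.* **4** (1967), 406–432.
17. Vavasis, S.A. & Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Programming* **74** (1996), 79–120.
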